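# MIN–MAX GOSSIP AND THE PRICE OF LOCAL PROJECTIONS IN DISTRIBUTED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of $N$ agents runs a stochastic approximation constrained to an intersection of convex sets, and each agent can project only onto its own set. We determine how closely the network can reproduce the exactly projected iteration. The standard scheme is slowed down by a factor of order at least $N$. Every scheme with coefficients fixed in advance is slowed down by order at least $\sqrt N$, even on the complete graph. We propose a nonlinear gossip, in which a min–max of quadratics replaces the weighted mean, that removes this dependence on $N$. It achieves a slowdown of order $\kappa^2D^2$, where $D$ is the diameter and $\kappa$ the regularity constant of the sets. On every graph this is optimal among all rules for choosing averaging weights. Among all deterministic schemes the optimal order is $\kappa D$. The estimates hold path by path, for an arbitrary drift.

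**Key words** distributed algorithms; stochastic approximation; projection; nonlinear gossip; lower bounds

## 1 Introduction

In the model of Tsitsiklis, Bertsekas and Athans [24], each processor runs its own iteration and the processors are coupled by weighted averaging. Mathkar and Borkar [16] allowed the coupling to be nonlinear. Shah and Borkar [22] proposed to use such a 'nonlinear gossip' for stochastic approximation (SA) on an intersection $\mathcal X=\bigcap_i\mathcal X_i$, where only agent $i$ can project onto $\mathcal X_i$. The aim is to imitate the projected SA of Kushner and Clark [14] when the constraints are private, or too numerous for a projection onto $\mathcal X$ to be practical.

The second motivation raises the question of what the imitation costs when there are many constraints. Averaging gives each agent an influence of order $1/N$. This is right for the drifts, which are to be averaged. It is wrong for the constraints, since one agent's constraint binds the whole network. We show that no linear scheme overcomes this conflict, and that a simple nonlinear gossip does.

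**Relevant literature :** With a common constraint set, nonconvex problems are treated in [6], and convex rates are governed by the spectral gap [11]. With different sets, the standard scheme is that of Nedić, Ozdaglar and Parrilo [18]; see also [15]. Network-dependent rates in the absence of drift appear in [17, 10]. The rate in [17] is proportional to a lower bound on an absolute probability sequence. This is at most $1/N$, and can be exponentially small on directed graphs. Yarmoshik et al. [26] obtain optimal complexities for local affine constraints in terms of a condition number of the *averaged* constraint matrix. That number equals $N$ when a single agent holds a single constraint, whereas our $\kappa$ is then $1$.

Centralized methods can use an exact penalty [13] or select the most violated constraint [12, 25]. Cutting-plane consensus [9] exchanges collections of constraints. Our min–max step is related to the circumcenter rule of [2] and to the merging of balls in geometric descent [8]. The splitting of an iterate into a free motion and a reflection is that of the Skorokhod problem [23].

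**Contributions :** We measure a scheme by its *gain*: the worst ratio of its squared distance from the exactly projected iteration to the sum of the squared increments (Definition 1). The gain is the factor by which stepsizes must be reduced to guarantee a given accuracy. On every connected undirected graph, and for $\kappa\ge4$, we prove the following bounds up to absolute constants. Here $T_Q\ge N$ is the largest commute time of the symmetrized weight matrix.

| Class of schemes | Lower bound | Upper bound |
|---|---|---|
| Standard scheme with lazy weights $Q$ | $\kappa^2T_Q$ | $\kappa^2T_Q$ |
| Linear schemes with any memory | $\sqrt N$ | $\kappa D\sqrt N$ |
| Averaging with any data-dependent weights | $\kappa^2D^2$ | $\kappa^2D^2$ |
| All deterministic schemes | $\kappa D$ | $\kappa D$ |

The main results are the lower bound in the second row and the min–max gossip that attains the third. On a bounded-degree expander with fixed $\kappa$, they separate linear from nonlinear gossip exponentially: $\sqrt N$ against $\log^2N$. The min–max rule needs no leader and no knowledge of $N$, $D$ or $\kappa$. It also works on time-varying directed graphs, where it solves constrained consensus in polynomial time. For SA it gives almost sure tracking of the projected dynamical system, and finite-time bounds, without a stability assumption.

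Section 2 describes the model and the algorithm. Sections 3 and 4 prove the upper and lower bounds. Two auxiliary proofs are in the Appendix.

### 1.1 Notation

Superscripts denote agents and subscripts denote rounds. A bar denotes the average over agents, as in $\bar p_k=\frac1N\sum_ip^i_k$. The Euclidean projections onto $\mathcal X_i$ and $\mathcal X$ are $P^i$ and $P_{\mathcal X}$. We write $d(x,A)$ for the distance to a set, and
$$N_{\mathcal X}(x)=\{\nu:\langle\nu,z-x\rangle\le0\ \ \forall z\in\mathcal X\}$$
for the normal cone. The letter $C$ denotes absolute constants.

## 2 Background

### 2.1 Set-up

There are $N\ge2$ agents. Agent $i$ holds a closed convex set $\mathcal X_i\subset\mathbb R^n$, and $\mathcal X=\bigcap_i\mathcal X_i\neq\emptyset$. In round $k$, agent $i$ hears the agents in a set $\mathcal I^i_k$ that contains $i$.

**Assumption 1 :**

i) [*Regularity*] For some $\kappa\ge1$ and all $x$, $\ d(x,\mathcal X)\le\kappa\max_id(x,\mathcal X_i)$.

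ii) [*Connectivity*] There is an integer $D$ such that, for all $k,i,j$, some chain $j=i_k,i_{k+1},\dots,i_{k+D}=i$ has $i_l\in\mathcal I_l^{i_{l+1}}$ for $k\le l<k+D$.

Part (i) holds for polyhedra by Hoffman's bound. It holds with $\kappa=R/r$, for any number of sets, if $\mathcal X$ lies between concentric balls of radii $r$ and $R$ [12]. Indeed, let $z$ be their center and $\delta=\max_id(x,\mathcal X_i)$. Then $x'=(rx+\delta z)/(r+\delta)$ lies in each $\mathcal X_i$, and $\|x-x'\|=\delta\|x'-z\|/r$. This covers the setting of [22].

On a static graph we take $D$ to be the diameter. If the union of the graphs over any $B$ consecutive rounds is strongly connected, one may take $D=(N-1)B$.

A *scheme* is a deterministic rule, possibly tailored to the network and to $\kappa$. In round $k\ge0$, agent $i$ receives messages from $\mathcal I^i_k$, receives an input $p^i_k\in\mathbb R^n$, calls $P^i$, and outputs $x^i_{k+1}$. These calls are its only access to $\mathcal X_i$, and their number per round is bounded independently of $n$. In SA the inputs are
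$$p^i_k=a_k\big(h^i(x^i_k)+M^i_{k+1}\big).\tag{1}$$
Put $\gamma_k=\max_i\|p^i_k\|$ and $A_K=\sum_{k<K}\gamma_k^2$. The iteration to be imitated is
$$c_{k+1}=P_{\mathcal X}(c_k+\bar p_k),\qquad c_0\in\mathcal X.$$
Its reflection $n_k=c_k+\bar p_k-c_{k+1}$ lies in $N_{\mathcal X}(c_{k+1})$. Both $\|n_k\|$ and $\|c_{k+1}-c_k\|$ are at most $\|\bar p_k\|$. Hence for $z\in\mathcal X$,
$$2\langle n_k,z-c_k\rangle+\|n_k\|^2\le2\langle n_k,c_{k+1}-c_k\rangle+\|n_k\|^2\le\|\bar p_k\|^2.\tag{2}$$

**Definition 1.** The *gain* of a scheme is the least $\mathsf g$ such that, when all agents start at $c_0$,
$$\frac1N\sum_i\|x^i_K-c_K\|^2\le\mathsf g\,A_K$$
for all $n$, all sets satisfying Assumption 1(i), all $c_0\in\mathcal X$, all inputs and all $K$.

We distinguish three classes.

- The *standard scheme* is
$$x^i_{k+1}=P^i\Big(\sum_jq_{ij}x^j_k+p^i_k\Big),\tag{3}$$
where $Q=[[q_{ij}]]$ is a fixed irreducible doubly stochastic matrix supported on the graph.
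- An *averaging scheme* obeys (3) whenever all agents receive the same input sequence, with stochastic matrices $Q(k)$ supported on the graph. These may depend on the data in any way.
- In a *linear scheme*, every vector that an agent sends, projects or outputs is a linear combination of $c_0$, its inputs, the messages it has received and the projections it has computed. The scalar coefficients are fixed in advance. Memory and message length are unrestricted.

Both algorithms of [22] are linear. So are Dykstra, primal–dual and momentum methods with predetermined parameters.

**Remark 2.** We use no result from [22]. Its main theorem, in the arXiv version, does not hold as stated. Take $\mathcal X_i=[0,1]$, $h^i\equiv2$ and no noise. The projection estimates in both algorithms lie in $[0,1]$, so the averaged iterate satisfies $\bar y_{k+1}\ge(1-a_k)\bar y_k+2a_k$. Thus $\liminf\bar y_k\ge2$. The projection enters those algorithms with weight $a_k$ and acts only as a finite penalty.

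### 2.2 Distributed averaging algorithms

Our algorithm uses estimates $y^i_k$, with $y^i_0=0$, of the *free motion* $y_k=\sum_{l<k}\bar p_l$. Let $\eta_k=\max_i\|y^i_k-y_k\|$.

**Assumption 2 :** For some $\tau\ge0$ and all $K$, $\ \sum_{k\le K}\eta_k^2\le\tau^2A_K$.

*A. Gossip :* Let $y^i_{k+1}=\sum_jq_{ij}y^j_k+p^i_k$, with $Q$ doubly stochastic, irreducible and aperiodic. Then $\eta_k\le\sum_{l<k}\beta_{k-1-l}\gamma_l$, where $\beta_l=\max_i\sum_j|(Q^l)_{ij}-1/N|$. By Young's convolution inequality we may take $\tau=\sum_l\beta_l$. This is at most four times the mixing time of $Q$.

*B. Spanning tree :* On a static undirected graph, pipeline the sums of the inputs up and down a breadth-first tree. Every agent then knows $y_{k-2D}$ at time $k$, and sets $y^i_k=y_{k-2D}+\sum_{l=k-2D}^{k-1}p^i_l$. Terms with negative index are zero. Since $\eta_k\le2\sum_{l=k-2D}^{k-1}\gamma_l$, we may take $\tau=4D$.

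In both cases $y^i_k=y_k$ when all agents receive the same inputs.

### 2.3 The algorithm

Agent $i$ writes its iterate as $x^i_k=y^i_k+u^i_k$, where $u^i_k$ carries the accumulated reflection. It also keeps a scalar *score* $s^i_k$.

---
**Algorithm 1** Distributed SA with min–max gossip (DSA-MM)

Initialize $u^i_0=x^i_0\in\mathcal X_i$, with arbitrary scores $s^i_0$. In round $k$, at each node $i$:

a: **[Min–max gossip]** Let $v^i_k$ be the minimizer, and $\sigma^i_k$ the minimum value, of
$$v\mapsto\max_{j\in\mathcal I^i_k}\big\{s^j_k+\|v-u^j_k\|^2\big\}.$$

b: **[Averaging]** Receive $p^i_k$ and compute $y^i_{k+1}$.

c: **[Local projection]** Set
$$x^i_{k+1}=P^i(v^i_k+y^i_{k+1}),\qquad u^i_{k+1}=x^i_{k+1}-y^i_{k+1},\qquad s^i_{k+1}=\sigma^i_k+\tfrac12\|u^i_{k+1}-v^i_k\|^2.$$

---

Step (a) needs one vector and one scalar from each neighbor. Its dual is a quadratic program with one variable per neighbor. The minimizer is a convex combination of the $u^j_k$, so DSA-MM with either method of Section 2.2 is an averaging scheme.

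The score records how much squared distance to $\mathcal X$ has been removed. An agent that makes a large correction gains score, and its neighbors then give it a large weight. The correction therefore spreads without being diluted by a factor $1/N$.

For the inputs (1) we assume the following.

**Assumption 3 :**

i) $\mathcal X$ is compact. Each $h^i$ is $L$-Lipschitz on $\mathcal X_i$ and has norm at most $G$ there.

ii) The states are adapted to a filtration $\{\mathcal F_k\}$, for which each $\{M^i_k\}$ is a martingale difference sequence. Moreover, $\mathbb E[\max_i\|h^i(x^i_k)+M^i_{k+1}\|^2\mid\mathcal F_k]\le G^2$.

iii) The stepsizes $a_k>0$ are deterministic.

If the $\mathcal X_i$ are compact, the usual conditional variance bound gives a finite $G$, because $x^i_k\in\mathcal X_i$. For uniformly bounded samples, $G$ does not depend on $N$.

### 2.4 Projected dynamical systems

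Let $H=\frac1N\sum_ih^i$ and $t_k=\sum_{l<k}a_l$. The target dynamics is
$$\dot\xi=H(\xi)-\nu,\qquad\nu(t)\in N_{\mathcal X}(\xi(t)),\quad\xi(t)\in\mathcal X.\tag{4}$$
We use two standard results.

**Proposition 3** (see [7])**.** *From each point of $\mathcal X$, (4) has a unique solution. For almost every $t$, $\dot\xi$ and $\nu$ are the projections of $H(\xi)$ onto the tangent and normal cones, so both have norm at most $G$. The time-$t$ map $\Phi_t$ is $e^{Lt}$-Lipschitz.*

**Proposition 4** ([5], Theorem 5.7 and Proposition 6.4)**.** *Let $Z:[0,\infty)\to\mathcal X$ be continuous, and suppose that for each $T$,*
$$\lim_{t\to\infty}\sup_{0\le s\le T}\|Z(t+s)-\Phi_s(Z(t))\|=0.$$
*Then the limit set of $Z$ is internally chain transitive. It consists of equilibria if some continuous function decreases strictly along all non-equilibrium orbits and its set of equilibrium values has empty interior.*

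## 3 Convergence proof

*A. Convergence of DSA-MM :* Assumptions 1 and 2 hold throughout this part, and
$$\Lambda=\kappa^2D^2+\tau^2.$$

**Theorem 5.** *If all agents start at $c_0\in\mathcal X$, then for all inputs and all $K$,*
$$\max_i\|x^i_K-c_K\|^2\le350\,\Lambda A_K.$$
*In particular, with spanning tree averaging the gain is at most $C\kappa^2D^2$.*

**Theorem 6.** *Let the inputs be (1), under Assumption 3.*

*i) Suppose $\sum a_k=\infty$ and $\sum a_k^2<\infty$. From any initial state, almost surely, the iterates are bounded, $\max_{i,j}\|x^i_k-x^j_k\|\to0$, and their common limit set is an internally chain transitive set of (4). Under the Lyapunov condition of Proposition 4, it consists of equilibria.*

*ii) If all agents start at $\xi(0)\in\mathcal X$ and $a_kL\le1$, then*
$$\mathbb E\max_i\|x^i_K-\xi(t_K)\|^2\le Ce^{8Lt_K}\Lambda G^2\sum_{k<K}a_k^2.$$

*iii) Let $h^i=-\nabla f_i$ with $f_i$ convex, and let $x^*$ minimize $f=\frac1N\sum f_i$ on $\mathcal X$. Start all agents at one point of $\mathcal X$ within distance $R_0$ of $x^*$, and take $a_k=R_0/(G\sqrt{\Lambda K})$. Then some random $\hat z\in\mathcal X$ satisfies*
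$$\mathbb E f(\hat z)-f(x^*)+G\,\mathbb E\max_i\Big\|\frac1K\sum_{k<K}x^i_k-\hat z\Big\|\le CR_0G\sqrt{\Lambda/K}.$$

*Outline of the analysis :*

1. *Consensus :* Disagreement anywhere in the network raises the largest score within $D$ rounds.
2. *Feasibility :* The inputs limit the total growth of that score. This bounds the distances to $\mathcal X$ in $\ell^2$.
3. *Convergence :* A one-step inequality then compares the iterates with any path in $\mathcal X$.

Put $w^i_k=u^i_k+y_k$, so that $\|w^i_k-x^i_k\|\le\eta_k$. Define
$$E_k(z)=\max_i\|w^i_k-z\|^2,\qquad\rho_k^2=\min_{z\in\mathcal X}E_k(z),$$
$$S_k=\max_is^i_k,\qquad\Psi_k(z)=\max_i\{s^i_k-S_k+\|w^i_k-z\|^2\},\qquad V_k=\min_{z\in\mathcal X}\Psi_k(z).$$
Let $z_k$ be the unique minimizer of $E_k$ on $\mathcal X$. Note that $0\le V_k\le\rho_k^2$.

**Lemma 7.** *For $j\in\mathcal I^i_k$ and $z\in\mathcal X$,*
$$s^i_{k+1}\ge s^j_k+\tfrac13\|u^i_{k+1}-u^j_k\|^2,\tag{5}$$
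$$E_{k+1}(z)\le E_k(z-\bar p_k)+2\eta_{k+1}^2,\tag{6}$$
$$V_{k+1}+S_{k+1}-S_k\le V_k+6\gamma_k\rho_k+\gamma_k^2+2\eta_{k+1}^2.\tag{7}$$

*Proof.* Write $v=v^i_k$, $\sigma=\sigma^i_k$ and $r=v-u^i_{k+1}$. We have $s^i_{k+1}\ge s^j_k+\|v-u^j_k\|^2+\frac12\|r\|^2$. The Cauchy–Schwarz inequality gives (5).

By optimality of $v$, there are convex weights $\lambda_j$, carried by the indices attaining the maximum, with $v=\sum_j\lambda_ju^j_k$. Hence for every $b\in\mathbb R^n$,
$$\sigma+\|v-b\|^2=\sum_j\lambda_j\big(s^j_k+\|u^j_k-b\|^2\big).\tag{8}$$
The vector $r$ is normal to $\mathcal X_i$ at $x^i_{k+1}$, so $\langle r,w^i_{k+1}-z\rangle\ge-\eta_{k+1}\|r\|$. Since $v+y_{k+1}=w^i_{k+1}+r$ and $2\eta_{k+1}\|r\|\le\frac12\|r\|^2+2\eta_{k+1}^2$, we get
$$\tfrac12\|r\|^2+\|w^i_{k+1}-z\|^2\le\|v+y_{k+1}-z\|^2+2\eta_{k+1}^2.\tag{9}$$
Now $v+y_{k+1}=\sum_j\lambda_jw^j_k+\bar p_k$, so (9) gives (6). Adding $\sigma$ to (9) and using (8) with $b=z-y_{k+1}$ gives
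$$\Psi_{k+1}(z)+S_{k+1}-S_k\le\Psi_k(z-\bar p_k)+2\eta_{k+1}^2.$$

Take for $z$ the minimizer of $\Psi_k$ on $\mathcal X$. An agent $o$ with $s^o_k=S_k$ has $\|w^o_k-z\|^2\le V_k\le\rho_k^2$. Any two of the $w^j_k$ are within $2\rho_k$ of each other, so all are within $3\rho_k$ of $z$. Thus $\Psi_k(z-\bar p_k)\le V_k+6\gamma_k\rho_k+\gamma_k^2$, which proves (7). ∎

Taking $j=i$ in (5) shows that $S_k$ is nondecreasing.

**Lemma 8.** *For $k\ge D$, $\ \rho_k^2\le24\kappa^2D(S_k-S_{k-D})+2\kappa^2\eta_k^2$.*

*Proof.* Let $o$ have the largest score at time $k-D$. Sum (5) along a chain from $o$ to any agent $i$. By Cauchy–Schwarz,
$$S_k\ge s^i_k\ge S_{k-D}+\frac1{3D}\|u^i_k-u^o_{k-D}\|^2.$$
So every $w^i_k$ is within $\delta=(3D(S_k-S_{k-D}))^{1/2}$ of the point $b=u^o_{k-D}+y_k$. Since $x^i_k\in\mathcal X_i$, we have $d(b,\mathcal X_i)\le\delta+\eta_k$ for all $i$. Assumption 1(i) gives $\rho_k\le\delta+\kappa(\delta+\eta_k)\le2\kappa\delta+\kappa\eta_k$. Squaring finishes the proof. ∎

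**Lemma 9.** *From any initial state,*
$$\Big(\sum_{k\le K}\rho_k^2\Big)^{1/2}\le152\,\Lambda\sqrt{A_K}+6\sqrt\Lambda\,\rho_0.$$

*Proof.* Call the left side $R$, and write $A=A_K$. Summing (7) and using $1+2\tau^2\le2\Lambda$,
$$S_K-S_0\le\rho_0^2+6R\sqrt A+2\Lambda A.$$
Also $\sum_{k=D}^K(S_k-S_{k-D})\le D(S_K-S_0)$. By Lemma 8, the terms of $R^2$ with $k\ge D$ contribute at most $24\Lambda(S_K-S_0)+2\Lambda^2A$.

By (6) with $z=z_k$, we have $\rho_{k+1}\le\rho_k+\gamma_k+\sqrt2\eta_{k+1}$. The terms with $k<D$ therefore satisfy $\rho_k\le\rho_0+(1+\sqrt2\tau)\sqrt{DA}$. Since $(1+\sqrt2\tau)^2\le3\Lambda$, they contribute at most $2\Lambda\rho_0^2+6\Lambda^2A$. Altogether,
$$R^2\le144\Lambda\sqrt A\,R+56\Lambda^2A+26\Lambda\rho_0^2.$$
The claim follows, because $R^2\le bR+b'$ implies $R\le b+\sqrt{b'}$. ∎

**Corollary 10** (Constrained consensus)**.** *With zero inputs, all agents converge to one point $x_\infty\in\mathcal X$, and $\max_i\|x^i_k-x_\infty\|\le2\rho_k$. The radius $\rho_k$ is at least halved in every $\lfloor144\kappa^2D^2\rfloor$ rounds.*

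*Proof.* Here $w^i_k=x^i_k$ and we may take $\tau=0$. By (6), all iterates from time $k$ onward stay within $\rho_k$ of $z_k$, so $\rho_k$ is nonincreasing. Lemma 9, started at time $k$, gives $(K+1)\rho_{k+K}^2\le36\kappa^2D^2\rho_k^2$. The claims follow. ∎

**Proof of Theorem 5 :** Let $c,c'\in\mathcal X$ and $g=\bar p_k-(c'-c)$. By (6), $E_{k+1}(c')\le\max_j\|w^j_k-c+g\|^2+2\eta_{k+1}^2$. Expanding the square and using $\|w^j_k-z_k\|\le\rho_k$,
$$E_{k+1}(c')\le E_k(c)+2\langle g,z_k-c\rangle+\|g\|^2+2\|g\|\rho_k+2\eta_{k+1}^2.\tag{10}$$
Take $c=c_k$ and $c'=c_{k+1}$, so that $g=n_k$. By (2) and Lemma 9 with $\rho_0=0$,
$$E_K(c_K)\le\sum_{k<K}(\gamma_k^2+2\gamma_k\rho_k+2\eta_{k+1}^2)\le306\Lambda A_K.$$
Finally, $\eta_K^2\le\Lambda A_K$ and $(\sqrt{306}+1)^2<350$. ∎

**Proof of Theorem 6 :** Let $\xi$ solve (4), and suppose $a_kL\le1$. Write $\xi_k=\xi(t_k)$ and $U_k=E_k(\xi_k)$. Then $\|z_k-\xi_k\|\le\rho_k+\sqrt{U_k}\le2\sqrt{U_k}$. Apply (10) with $c=\xi_k$ and $c'=\xi_{k+1}$. We have $\|g\|\le\gamma_k+a_kG=:\tilde\gamma_k$, and
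$$g=a_k\bar M_{k+1}+\int_{t_k}^{t_{k+1}}\frac1N\sum_i\big(h^i(x^i_k)-h^i(\xi(t))\big)dt+\int_{t_k}^{t_{k+1}}\nu(t)\,dt.$$
The first integral has norm at most $a_kL(\sqrt{U_k}+\eta_k+a_kG)$. It contributes at most $8a_kLU_k+2a_kL(\eta_k^2+a_k^2G^2)$ to $2\langle g,z_k-\xi_k\rangle$. The second contributes at most $2a_k^2G^2$, because $\langle\nu(t),z_k-\xi(t)\rangle\le0$. Thus
$$U_{k+1}\le(1+8La_k)U_k+2a_k\langle\bar M_{k+1},z_k-\xi_k\rangle+\epsilon_k,\tag{11}$$
where $\epsilon_k=2\tilde\gamma_k\rho_k+5\tilde\gamma_k^2+2\eta_k^2+2\eta_{k+1}^2$ does not depend on $\xi$. By Lemma 9 and Assumptions 2 and 3,
$$\sum_{k<K}\epsilon_k\le C\Big(\rho_0^2+\Lambda\sum_{k<K}\tilde\gamma_k^2\Big),\qquad\mathbb E\tilde\gamma_k^2\le4a_k^2G^2.$$
Taking expectations in (11) and applying the discrete Gronwall inequality bounds $\mathbb EU_K$. Together with $\eta_K^2\le\Lambda A_K$, this proves (ii).

For (i), we have $\sum\tilde\gamma_k^2<\infty$ a.s. Hence $\sum\epsilon_k<\infty$ and $\max_i\|x^i_k-z_k\|\le\rho_k+\eta_k\to0$. This gives boundedness and consensus.

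Fix $T$. For large integers $j$, let $m_j=\min\{k:t_k\ge j\}$, and let $\xi^{(j)}$ solve (4) with $\xi^{(j)}(t_{m_j})=z_{m_j}$. Apply (11) to $\xi^{(j)}$ on the window $\{k:j\le t_k\le j+T\}$. Let $W_j$ be the largest absolute partial sum of the martingale terms there. Each $k$ lies in at most $T+1$ windows, so Doob's inequality gives
$$\sum_j\mathbb EW_j^2\le16(T+1)\operatorname{diam}(\mathcal X)^2G^2\sum_ka_k^2<\infty.$$
Thus $W_j\to0$ a.s. By Gronwall's inequality, uniformly on the window,
$$U_k\le e^{8LT}\Big(\rho_{m_j}^2+W_j+\sum_{l\ge m_j}\epsilon_l\Big)\to0.$$
Let $Z$ interpolate the points $Z(t_k)=z_k$ linearly. Since $T$ is arbitrary, $a_k\to0$ and $\Phi_s$ is Lipschitz, $Z$ satisfies the hypothesis of Proposition 4. This proves (i).

For (iii), write $a=a_k$. Lemma 9 gives $\frac1K\sum_{k<K}\mathbb E(\rho_k+\eta_k)\le C\Lambda aG$. By convexity,
$$f(z_k)-f(x^*)\le\frac1N\sum_i\langle\nabla f_i(x^i_k),z_k-x^*\rangle+2G(\rho_k+\eta_k).$$
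Sum (10) with $c=c'=x^*$ and take expectations, to obtain
$$\frac1K\sum_{k<K}\mathbb Ef(z_k)-f(x^*)\le\frac{R_0^2}{2aK}+C\Lambda aG^2.$$
Now take $\hat z=\frac1K\sum_{k<K}z_k$. ∎

*B. An accelerated scheme :* On a static undirected graph, with a designated root and known parameters, the gain can be reduced further. We use the following application of Nesterov's method [19], proved in the Appendix.

**Lemma 11.** *Let $\ell$ be one of $1$, $e^2(1+\ln N)$ and $N$, and let $m=\lfloor4\kappa\sqrt\ell\rfloor$. In $2Dm$ rounds, the root can compute from any $x$ a point $\mathcal T(x)$ with*
$$d(\mathcal T(x),\mathcal X)\le\tfrac12d(x,\mathcal X),\qquad\|\mathcal T(x)-z\|\le\|x-z\|\quad\forall z\in\mathcal X.$$
*For the second value of $\ell$, each message is one vector and one scalar. For the third, the computation is linear.*

**Theorem 12.** *There is a scheme with gain at most $140\kappa D$. With messages of one vector and one scalar, gain $C\kappa D\sqrt{\ln N}$ is attainable. There is a linear scheme with gain at most $140\kappa D\sqrt N$.*

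*Proof.* Divide time into blocks of $B=2D(m+1)\le10\kappa D\sqrt\ell$ rounds, numbered from $0$. Let $\pi_j$ and $\Gamma_j$ be the sums of $\bar p_k$ and $\gamma_k$ over block $j$. Put $b_0=c_0$. During block $j+1$, the root collects $\pi_j$, computes $b_{j+1}=\mathcal T(b_j+\pi_j)$ and broadcasts it. Agent $i$ outputs $x^i_K=P^i(b_J)$, where $J=\max(\lfloor K/B\rfloor-1,0)$.

Let $\delta_j=d(b_j,\mathcal X)$. Then $\delta_0=0$ and $\delta_{j+1}\le(\delta_j+\Gamma_j)/2$. So
$$\sum_{j<J}\delta_j^2\le\sum_{j<J}\Gamma_j^2\le BA_K.$$
For $k$ in block $j$, we have $\langle n_k,P_{\mathcal X}b_j-c_{k+1}\rangle\le0$, and hence $\langle n_k,b_j-c_{jB}\rangle\le\gamma_k(\delta_j+\Gamma_j)$. With the sum taken over block $j$, Lemma 11 now gives
$$\|b_{j+1}-c_{(j+1)B}\|^2\le\Big\|b_j-c_{jB}+\sum_kn_k\Big\|^2\le\|b_j-c_{jB}\|^2+2\Gamma_j\delta_j+3\Gamma_j^2.$$
Thus $\|b_J-c_{JB}\|^2\le5BA_K$. Also $\|c_K-c_{JB}\|^2\le2BA_K$. Since $P^i$ is nonexpansive and fixes $c_K$, the gain is at most $(\sqrt5+\sqrt2)^2B\le14B$. ∎

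## 4 Lower bounds

In this section the graph is static, connected and undirected, with diameter $D$. For the standard scheme, define
$$\mathcal E(f)=\frac1{2N}\sum_{i,j}q_{ij}(f_i-f_j)^2,\qquad T_Q=\max_{f\text{ nonconstant}}\frac{(\max f-\min f)^2}{\mathcal E(f)}.$$
This is the largest commute time of the chain $(Q+Q^T)/2$ ([1], Chapter 3). Testing with the indicator of one node gives $T_Q\ge N$.

**Theorem 13.**

*i) For $\kappa\ge1$, every linear scheme has gain at least $(\sqrt{N/6}-1)/9$.*

*ii) For $\kappa\ge2$, every averaging scheme has gain at least $\kappa^2D^2/130$.*

*iii) For $\kappa\ge2$, the standard scheme has gain at least $\kappa^2T_Q/260$. If all $q_{ii}\ge\frac12$, its gain is at most $9\kappa^2T_Q$.*

*iv) For $\kappa\ge4$, every scheme has gain at least $\kappa D/64$.*

*Proof.* In each example the sets are subspaces, $c_0=0$, and $p^i_k=\phi_0/K$ for a unit vector $\phi_0$. This is SA with a common constant drift, no noise and stepsize $1/K$. We have $A_K=1/K$ and $c_K=P_{\mathcal X}\phi_0=\xi(1)$. A mean square error $\varepsilon$ at time $K$ therefore forces the gain to be at least $\varepsilon K$.

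(i) We use the polynomial method of query complexity [4]. Nisan and Szegedy [20] proved that a real polynomial which differs from $\prod_i(1-\omega_i)$ by less than $1/3$ at every $\omega\in\{0,1\}^N$ has degree at least $\sqrt{N/6}$.

Let $n=1$ and $\phi_0=1$. Put $\mathcal X_i=\{0\}$ if $\omega_i=1$, and $\mathcal X_i=\mathbb R$ otherwise. These sets satisfy Assumption 1(i) with $\kappa=1$. Moreover,
$$P^i(x)=(1-\omega_i)x,\qquad c_K=\prod_i(1-\omega_i).$$
Every number computed by a linear scheme is a polynomial in $\omega$. Within one round, agent $i$ multiplies only by constants and by $1-\omega_i$. Since $\omega_i^2=\omega_i$, the degree rises by at most one per round. So $\bar x_K$ has degree at most $K$.

The claim is trivial for $N\le6$. Otherwise, let $K$ be the largest integer strictly below $\sqrt{N/6}$. For some $\omega$ we have $|\bar x_K-c_K|\ge1/3$, so $\varepsilon\ge1/9$.

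(ii) and (iii). Let $n=2$, $\phi_0=(1,0)$ and $\alpha=2\arcsin(1/\kappa)$, so that $\alpha\le2\pi/(3\kappa)\le\pi/3$. Given $f$ with $\min f=0$ and $\max f=1$, let $\mathcal X_i$ be the line through the origin at angle $\theta_i=\alpha f_i$. Then $\mathcal X=\{0\}$. Every nonzero vector makes an angle of at least $\alpha/2$ with one of the two extreme lines, so Assumption 1(i) holds.

Writing $x^i_k=r^i_k(\cos\theta_i,\sin\theta_i)$, we get
$$r^i_{k+1}=\sum_jq_{ij}(k)\cos(\theta_i-\theta_j)\,r^j_k+K^{-1}\cos\theta_i.$$
Let $I_0=i,I_1,\dots$ be the random walk whose transition matrices are the weights $Q(K-1),Q(K-2),\dots$ used in this run. For $|t|\le\pi/3$ we have $\cos t\ge\frac12$ and $\cos t\ge e^{-t^2}$. Unrolling the recursion gives
$$r^i_K\ge\frac1{2K}\sum_{l=0}^{K-1}\mathbb E_i\exp\Big(-\alpha^2\sum_{t=1}^l(f_{I_t}-f_{I_{t-1}})^2\Big).\tag{12}$$

For (ii), let $f_i=\operatorname{dist}(i_0,i)/D$, where $i_0$ is an endpoint of a diameter. Take $K=\lceil D^2/\alpha^2\rceil$. Each increment in (12) is at most $1/D$ in absolute value, so $r^i_K\ge1/(2e)$. The gain is at least $K/(4e^2)\ge\kappa^2D^2/130$.

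For (iii), choose $f$ with $\mathcal E(f)=1/T_Q$, and take $K=\lceil T_Q/(2\alpha^2)\rceil$. Average (12) over $i$. The walk is then stationary, and each squared increment has mean $2/T_Q$. Jensen's inequality gives $\bar r_K\ge1/(2e)$. The gain is at least $K/(4e^2)\ge\kappa^2T_Q/260$. The upper bound is proved in the Appendix.

(iv) We split a chain of constraints between two distant agents, as in [3, 21]. Let $m=2\lfloor\kappa/4\rfloor$ and $K=Dm/2$. For orthonormal vectors $\phi_0,\dots,\phi_m$, define the *links*
$$\psi_1=m^{-1/2}\phi_0-\phi_1,\qquad\psi_j=\phi_{j-1}-\phi_j\quad(2\le j\le m).$$
Take two agents at distance $D$. One owns the odd links and the other the even links. The set of each is the orthogonal complement of its links. All other sets are $\mathbb R^n$.

The links of one owner are mutually orthogonal and have squared norm at most $2$. Also $\phi_j-m^{-1/2}\phi_0=-\sum_{l\le j}\psi_l$. Therefore
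$$d(x,\mathcal X)^2\le\sum_{j=1}^m\langle x,\phi_j-m^{-1/2}\phi_0\rangle^2\le m^2\sum_l\langle x,\psi_l\rangle^2\le4m^2\max_id(x,\mathcal X_i)^2.$$
Since $2m\le\kappa$, Assumption 1(i) holds. Moreover, $c_K=\frac12(\phi_0+m^{-1/2}\sum_{j\ge1}\phi_j)$.

We choose the $\phi_j$ during the run, in a sufficiently large dimension $n$. Divide the $K$ rounds into phases $1,\dots,m/2$ of $D$ rounds each. In phase $j$, answer projection queries as if only $\psi_1,\dots,\psi_j$ existed.

The answers given to the owner of $\psi_j$ in phase $j$ cannot influence the other owner until that phase has ended. So the other owner's queries in phase $j$ are determined before $\phi_j$ is chosen. At the start of the phase, choose $\phi_j$ orthogonal to these queries, to all earlier queries, and to $\phi_0,\dots,\phi_{j-1}$. After the last phase, complete the orthonormal system with vectors orthogonal to all queries and to all outputs $x^i_K$.

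Every query made in phase $j$ is then orthogonal to the querying agent's links of index greater than $j$. So all the answers were correct. Each output misses the last $m/2$ components of $c_K$, which gives $\varepsilon\ge\frac m2\cdot\frac1{4m}=\frac18$. The gain is at least $Dm/16\ge\kappa D/64$. ∎

**Remark 14.** The lower bounds (i)–(iii) persist for compact sets whose intersection has an interior, as assumed in [22]. Replace each set by its $\delta$-neighborhood, intersected with a large ball. Assumption 1(i) still holds with the same $\kappa$. Each projection in the run changes by at most $\delta$, and we may let $\delta\to0$. In (ii), compare with the run on the lines that uses the same weights.

Three questions remain open here. We have not shown that the $\sqrt N$ bound survives when $\mathcal X$ must contain a ball that is large relative to the inputs. The two bounds for linear schemes differ by a factor $\kappa D$. Finally, we do not know whether short messages require the factor $\sqrt{\ln N}$ in Theorem 12.

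## Appendix

**Proof of Lemma 11.** Suppose that a function $F$ vanishes on $\mathcal X$ and satisfies $F\ge d(\cdot,\mathcal X)^2/(2\kappa^2)$. Suppose also that for each $b$ we can compute $g=g(b)$ with
$$F(z)\ge F(b-g/\ell)+\langle g,z-b\rangle+\|g\|^2/(2\ell)\qquad\forall z.\tag{13}$$
Set $\theta_t=2/(t+2)$, $\zeta_0=\chi_0=x$, and
$$b_t=(1-\theta_t)\zeta_t+\theta_t\chi_t,\qquad\chi_{t+1}=\chi_t-\frac{g(b_t)}{\ell\theta_t},\qquad\zeta_{t+1}=(1-\theta_t)\zeta_t+\theta_t\chi_{t+1}.$$
Then $\zeta_{t+1}=b_t-g(b_t)/\ell$. Combine (13) at $\zeta_t$ and at $z\in\mathcal X$, with weights $1-\theta_t$ and $\theta_t$, to get
$$F(\zeta_{t+1})\le(1-\theta_t)F(\zeta_t)+\tfrac12\ell\theta_t^2\big(\|\chi_t-z\|^2-\|\chi_{t+1}-z\|^2\big).$$
We have $\theta_0=1$ and $(1-\theta_t)\theta_t^{-2}\le\theta_{t-1}^{-2}$. So for $t\ge1$,
$$\theta_{t-1}^{-2}F(\zeta_t)+\tfrac\ell2\|\chi_t-z\|^2\le\tfrac\ell2\|x-z\|^2.$$
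Each $\chi_t$, and hence each convex combination $\zeta_t$, is within $\|x-z\|$ of $z$. Taking $z=P_{\mathcal X}x$ gives $d(\zeta_m,\mathcal X)\le2\kappa\sqrt\ell\,d(x,\mathcal X)/(m+1)$. Thus $\mathcal T(x)=\zeta_m$ has the required properties.

It remains to supply $F$ and $g$. Write $d_i=d(\cdot,\mathcal X_i)$ and $r_i=b-P^ib$. Each evaluation of $g$ below takes $D$ rounds to broadcast $b$ and $D$ rounds to collect the answers along a tree.

For $\ell=1$, take $F=\frac12\max_id_i^2$ and send all the $r_i$ to the root. Let
$$F_b(z)=\max_i\{\tfrac12\|r_i\|^2+\langle r_i,z-b\rangle\}.$$
Each $\frac12d_i^2$ is convex with a $1$-Lipschitz gradient, so $F_b\le F\le F_b+\frac12\|\cdot-b\|^2$. Let $b^+$ minimize the last function, and put $g=b-b^+\in\partial F_b(b^+)$. Then $F(z)\ge F_b(b^+)+\langle g,z-b^+\rangle$ and $F_b(b^+)\ge F(b^+)-\frac12\|g\|^2$. These give (13).

For the other two cases, take $F=\frac12(\sum_id_i^q)^{2/q}$ with $q\ge2$. This function is convex. We have $F(b+h)\le\tilde F(h):=\frac12\Sigma^{2/q}$, where $\Sigma=\sum_i\|r_i+h\|^q$, with equality at $h=0$. The function $\tilde F$ is continuously differentiable. Wherever $\Sigma>0$, which excludes at most one point, Hölder's inequality gives
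$$\nabla^2\tilde F\preceq(q-1)\Sigma^{2/q-1}\sum_i\|r_i+h\|^{q-2}\,I\preceq(q-1)N^{2/q}I.$$
Hence $F$ is differentiable at $b$, and (13) holds for any $\ell\ge(q-1)N^{2/q}$ with
$$g=\nabla F(b)=\Big(\sum_i\|r_i\|^q\Big)^{2/q-1}\sum_i\|r_i\|^{q-2}r_i.$$
Here $g=0$ if all $r_i$ vanish. Computing $g$ requires one vector sum and one scalar sum. The choice $q=2+\ln N$ allows $\ell=e^2(1+\ln N)$. The choice $q=2$ gives $\ell=N$ and the linear rule $g=\sum_ir_i$. ∎

**Upper bound in Theorem 13(iii).** We use the usual quadratic Lyapunov function, as in [17]. For stacked vectors write $|x|^2=\frac1N\sum_i\|x^i\|^2$, and extend $\mathcal E$ by summing over coordinates. In this proof let $z_k=P_{\mathcal X}\bar x_k$ and $\varrho_k=|x_k-z_k|$.

For all $i,j$ we have $\|x^i_k-x^j_k\|^2\le T_Q\mathcal E(x_k)$, so the same bound holds for $\|x^i_k-\bar x_k\|^2$. Since $x^i_k\in\mathcal X_i$,
$$\varrho_k^2=|x_k-\bar x_k|^2+d(\bar x_k,\mathcal X)^2\le2\kappa^2T_Q\mathcal E(x_k).$$
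Since $q_{ii}\ge\frac12$, for any $z\in\mathbb R^n$,
$$|x-z|^2-|Qx-z|^2=\frac1{2N}\sum_{i,j,l}q_{ij}q_{il}\|x^j-x^l\|^2\ge\mathcal E(x).$$
Therefore $\varrho_{k+1}\le(1-1/(4\kappa^2T_Q))\varrho_k+\gamma_k$, with $\varrho_0=0$. Young's inequality gives $(\sum_{k<K}\varrho_k^2)^{1/2}\le4\kappa^2T_Q\sqrt{A_K}$.

Finally, put $g^i=p^i_k-\bar p_k+n_k$. Then $|g|^2=|p_k-\bar p_k|^2+\|n_k\|^2\le\gamma_k^2$. By nonexpansiveness and (2),
$$\begin{aligned}|x_{k+1}-c_{k+1}|^2&\le|Qx_k-c_k+g|^2\\&\le|x_k-c_k|^2+2\gamma_k\varrho_k+2\langle n_k,z_k-c_k\rangle+|g|^2\\&\le|x_k-c_k|^2+2\gamma_k\varrho_k+\gamma_k^2.\end{aligned}$$
Summing shows that the gain is at most $8\kappa^2T_Q+1$. ∎
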